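# An Elementary Proof of the Sznajder–Gowda Alternative for Polynomial P₀-Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** For a polynomial $\mathbf P_0$-function $f$ on $R^n$ and $\varepsilon>0$, let $x(\varepsilon)$ solve the complementarity problem for $f(x)+\varepsilon x$. Sznajder and Gowda used semi-algebraic geometry to prove that, as $\varepsilon\downarrow0$, either $\|x(\varepsilon)\|\to\infty$ or $x(\varepsilon)$ converges to a solution of the problem for $f$. We give a self-contained proof in which semi-algebraic geometry is replaced by a count of monomials and the intermediate value theorem. We also give a short proof that the limit, when it exists, is weak Pareto minimal.

**Key Words** $\mathbf P_0$-function, Tikhonov regularization, trajectory, algebraic dependence, weak Pareto minimal

## 1 INTRODUCTION

Given a continuous map $f:R^n\to R^n$, the nonlinear complementarity problem NCP($f$) asks for $x\in R^n$ with

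$$x_j\ge0,\qquad f_j(x)\ge0,\qquad x_jf_j(x)=0\qquad(j=1,\dots,n). \tag{1.1}$$

We write SOL($f$) for its solution set. Throughout, $f$ is a $\mathbf P_0$-function: whenever $x\ne y$, some index $j$ satisfies

$$x_j\ne y_j\quad\text{and}\quad (x_j-y_j)[f_j(x)-f_j(y)]\ge0. \tag{1.2}$$

Put $f_\varepsilon(x):=f(x)+\varepsilon x$. By work of Megiddo and Kojima [5], Facchinei and Kanzow [4], and Ravindran and Gowda [7], NCP($f_\varepsilon$) has exactly one solution $x(\varepsilon)$ for each $\varepsilon>0$. Sznajder and Gowda (Theorems 4.1 and 5.2, [8]) established two facts about this trajectory as $\varepsilon\downarrow0$:

(*i*) each accumulation point is a weak Pareto minimal element of SOL($f$);

(*ii*) if $f$ is polynomial, then either $\|x(\varepsilon)\|\to\infty$ or $x(\varepsilon)$ converges to an element of SOL($f$).

Our subject is their main theorem, (*ii*). Its proof in [8] rests on the theorem that a semi-algebraic set has finitely many connected components [2]. One may instead use curve selection, as noted in [8], or the monotonicity theorem for semi-algebraic functions (Chapter 3, [3]). These deductions are short, but each leaves the real task, excluding oscillation, to the structure theory of semi-algebraic sets. The only elementary proof known to us is due to R. Stone; it is reported in [8] and is restricted to affine $f$.

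We prove (*ii*) for every polynomial $\mathbf P_0$-function without that theory. The idea is to add a constant vector $q$ to $f$ and study all the resulting trajectories $x(\varepsilon,q)$ together. Counting monomials gives a nonzero polynomial $Q$ with $Q(\varepsilon,x_i(\varepsilon,q),q)=0$. If $x_i(\varepsilon)$ crossed some level too often, then every nearby trajectory would cross every nearby level too often. This would force $Q$ to vanish on an open set.

The counting argument is classical, and the dependence theorem it proves can be found in Perron [6]. The closest precedent for our method is Wooley's elementary bound on the number of nonsingular solutions of a polynomial system [10]; see also Bafna, Sudan, Velusamy and Xiang [1]. There, too, algebraic dependence is combined with a perturbation of the right-hand side, and solutions are carried to the perturbed system by Hensel lifting. Here we need only carry over finitely many strict inequalities, so no derivatives or nonsingularity conditions appear.

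## 2 PRELIMINARIES

Inequalities between vectors, strict or not, are componentwise. Both lemmas of this section are known, and we prove them so that the whole argument is in view. The first is the standard well-posedness of the regularized problem [4], [7], with a constant term as an extra parameter. The device of setting unbounded coordinates to zero is taken from [4].

**Lemma 2.1** *Let $f$ be a continuous $\mathbf P_0$-function. For every $\varepsilon>0$ and $q\in R^n$, the problem* NCP($f_\varepsilon+q$) *has exactly one solution $x(\varepsilon,q)$, and this solution is continuous in $(\varepsilon,q)$.*

**Proof.** We begin with a bound. Suppose that $\varepsilon_k\to\varepsilon>0$, $q^k\to q$, and that vectors $x^k\ge0$ satisfy

$$f_j(x^k)+\varepsilon_kx^k_j+q^k_j\le0\quad\text{whenever }x^k_j>0. \tag{2.1}$$

Then $\{x^k\}$ is bounded. Otherwise, along a subsequence, the coordinates in some nonempty set $J$ tend to $\infty$ and the rest stay bounded. Let $y^k$ be $x^k$ with its coordinates in $J$ set to zero, so that $\{f(y^k)\}$ is bounded. For each large $k$, (1.2) gives $j\in J$ with $f_j(x^k)\ge f_j(y^k)$. But (2.1) gives $f_j(x^k)\to-\infty$ for all $j\in J$, a contradiction.

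*Existence.* Let $g=f_\varepsilon+q$, and let $\Pi_k$ be the projection onto $[0,k]^n$. By Brouwer's theorem, $x\mapsto\Pi_k(x-g(x))$ has a fixed point $x^k$ in this cube. It satisfies $g_j(x^k)\le0$ if $x^k_j>0$, and $g_j(x^k)\ge0$ if $x_j^k<k$. Thus $\{x^k\}$ is bounded, and $x^k$ solves NCP($g$) for large $k$.

*Uniqueness.* Two solutions $x,y$ satisfy $(x_j-y_j)[g_j(x)-g_j(y)]\le0$ for all $j$. If $x\ne y$, then (1.2) makes one of these products at least $\varepsilon(x_j-y_j)^2>0$.

*Continuity.* If $(\varepsilon_k,q^k)\to(\varepsilon,q)$ with $\varepsilon>0$, the vectors $x(\varepsilon_k,q^k)$ satisfy (2.1) and so are bounded. Each of their accumulation points solves NCP($f_\varepsilon+q$) and therefore equals $x(\varepsilon,q)$. ∎

**Lemma 2.2** *For every polynomial map $\Phi:R^m\to R^{m+1}$ there is a nonzero real polynomial $Q$ in $m+1$ variables with $Q\circ\Phi=0$.*

**Proof.** Let $d\ge1$ bound the degrees of the components of $\Phi$. The $N^{m+1}$ products

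$$\Phi_1^{a_1}\cdots\Phi_{m+1}^{a_{m+1}},\qquad 0\le a_j<N,$$

are polynomials in $m$ variables of degree less than $(m+1)dN$. They lie in a vector space of dimension at most $((m+1)dN)^m$, which is less than $N^{m+1}$ for large $N$. A nontrivial linear relation among them gives the coefficients of $Q$. ∎

## 3 WEAK PARETO MINIMALITY OF ACCUMULATION POINTS

We first dispose of statement (*i*), by a shortened form of the argument in [8]. For limit points under more general regularizations, see Tseng [9].

**Definition 3.1** *A point $x^*$ of a set $S\subseteq R^n$ is weak Pareto minimal in $S$ if no $u\in S$ satisfies $u<x^*$.*

**Theorem 3.1** *Let $f$ be a continuous $\mathbf P_0$-function. If $\varepsilon_k\downarrow0$ and $x(\varepsilon_k)\to x^*$, then $x^*$ belongs to* SOL($f$) *and is weak Pareto minimal there.*

**Proof.** Passing to the limit in (1.1) for $f_{\varepsilon_k}$ gives $x^*\in\mathrm{SOL}(f)$. Suppose $u\in\mathrm{SOL}(f)$ and $u<x^*$. For large $k$, the point $x=x(\varepsilon_k)$ satisfies $x>u\ge0$. Complementarity then gives

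$$f(x)=-\varepsilon_kx<0\le f(u).$$

Every product $(x_j-u_j)[f_j(x)-f_j(u)]$ is thus negative, contrary to (1.2). ∎

## 4 THE ALTERNATIVE FOR THE ENTIRE TRAJECTORY

We now prove statement (*ii*). Nothing is assumed about SOL($f$), which may be empty or unbounded.

**Theorem 4.1** *Let $f:R^n\to R^n$ be a polynomial $\mathbf P_0$-function. As $\varepsilon\downarrow0$, each coordinate $x_i(\varepsilon)$ has a limit in $[0,\infty]$. Consequently, either $\|x(\varepsilon)\|\to\infty$ or $x(\varepsilon)$ converges to an element of* SOL($f$).

**Proof.** Fix $i$. We first find a nonzero polynomial $Q$ in $n+2$ variables such that

$$Q\big(\varepsilon,\,x_i(\varepsilon,q),\,q\big)=0\qquad\text{for all }\varepsilon>0,\ q\in R^n. \tag{4.1}$$

Let $x=x(\varepsilon,q)$, $w=f(x)+\varepsilon x+q$, and $z=x+w$. Since $x_jw_j=0$ for all $j$, we have $x=Dz$ and $w=(I-D)z$ for one of the $2^n$ diagonal matrices $D$ with entries in $\{0,1\}$. Hence $(\varepsilon,x_i,q)$ is a value of the polynomial map $\Phi_D:R^{n+1}\to R^{n+2}$ given by

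$$\Phi_D(\varepsilon,z):=\big(\varepsilon,\ (Dz)_i,\ (I-D)z-f(Dz)-\varepsilon Dz\big).$$

Lemma 2.2 gives a nonzero polynomial $Q_D$ vanishing on the image of $\Phi_D$. The product $Q=\prod_DQ_D$ is nonzero and satisfies (4.1). Let $r$ be its degree.

Now suppose that, for some real $c$,

$$\liminf_{\varepsilon\downarrow0}x_i(\varepsilon)<c<\limsup_{\varepsilon\downarrow0}x_i(\varepsilon).$$

Choose $\varepsilon_0>\varepsilon_1>\dots>\varepsilon_{r+1}>0$ so that the numbers $x_i(\varepsilon_k,0)-c$ are alternately positive and negative. By continuity in $q$, the numbers $x_i(\varepsilon_k,q)-t$ have these same signs for all $(t,q)$ in an open neighborhood $U$ of $(c,0)$ in $R^{n+1}$.

Fix $(t,q)\in U$. By the intermediate value theorem, each of the $r+1$ disjoint intervals $(\varepsilon_{k+1},\varepsilon_k)$ contains an $\varepsilon$ with $x_i(\varepsilon,q)=t$. By (4.1), the one-variable polynomial $Q(\cdot,t,q)$ has at least $r+1$ roots. Its degree is at most $r$, so it vanishes identically. Thus $Q$ vanishes on the nonempty open set $R\times U$, which is impossible because $Q\ne0$.

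So every $x_i(\varepsilon)$ has a limit in $[0,\infty]$. If one of these limits is infinite, then $\|x(\varepsilon)\|\to\infty$. If none is, then $x(\varepsilon)$ converges, and its limit satisfies (1.1) by continuity. ∎

**Remarks** (1) The vector $q$ is kept free because Lemma 2.2 does not prevent $Q(\varepsilon,t,0)$ from being the zero polynomial. In that event, (4.1) at $q=0$ alone would say nothing.

(2) The proof also applies to a continuous $\mathbf P_0$-function that agrees at each point with one of finitely many polynomial maps $p^1,\dots,p^L$. One forms $\Phi_D$ with each $p^l$ in place of $f$ and takes $Q$ to be the product of the resulting $2^nL$ polynomials.

Theorems 3.1 and 4.1 together give the following statement, whose affine case is Corollary 5.1 of [8].

**Corollary 4.1** *Let $f$ be a polynomial $\mathbf P_0$-function. Unless $\|x(\varepsilon)\|\to\infty$ as $\varepsilon\downarrow0$, the limit $\lim_{\varepsilon\downarrow0}x(\varepsilon)$ exists and is a weak Pareto minimal element of* SOL($f$).
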